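\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{theorem}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{natbib}
\usepackage{hyperref}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\la}{\lambda}

\title{A Short Solution of the Perimeter Patrol Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In Lin's perimeter patrol game, a defender sends patrollers on one-way circuits of a perimeter at a given long-run rate. An attacker watches them pass one location and chooses when to start an attack of fixed length there, which each passing patroller detects independently with a common probability. Lin found the value of the game and an optimal patrol, and showed that hiding the patrollers does not change the value. We give a simpler proof. The original argument optimizes over all distributions of the number of patrollers that an attack meets. Ours applies Bernoulli's inequality to each realized schedule and averages. It needs no optimization and no division into cases. It also needs no bound on the expected number of patrollers, a bound that the original argument uses but that the rules of the game do not imply.
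\end{abstract}

\section{Introduction}
\label{sec:introduction}
Guards who circle a protected site can often be seen by the intruder they hope to catch.
How much protection can a limited supply of guards guarantee, and does it help to hide them?
\cite{Lin2020} answers both questions by solving a game.
The purpose of this paper is to reach his solution by a shorter route.

The game, denoted by $G(\la,t,p)$, is a zero-sum Stackelberg game on the time horizon $[0,\infty)$.
A defender sends patrollers from a base on a perimeter.
Each makes one circuit without turning around, in a direction and at a possibly varying speed of her choice.
With $A(T)$ denoting the number of departures in $[0,T]$, a schedule is feasible if
\begin{equation}
\lim_{T\to\infty} \frac{A(T)}{T} = \la,
\label{eq:rate}
\end{equation}
where $\la>0$ is given.
The defender commits to an arbitrary probability distribution on feasible schedules.

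An attacker, who knows this distribution but not the schedule drawn from it, then selects a location on the perimeter and an operating window $[y,z]$, with $0<y<z$.
From time $y$ he watches the patrollers pass that location, and he picks a moment to start an attack, which lasts $t>0$ time units and must end by time $z$.
Each patroller that passes during the attack detects it with probability $p\in(0,1]$, independently of everything else.
The value of the game is the supremum, over the defender's strategies, of the detection probability that she guarantees against every reply.

Lin determines the value and an optimal strategy at a single location, and carries them over to invisible patrollers and to the perimeter.
These are Theorems 2, 3, and 4 of his paper, and we prove all three under the same numbers.\footnote{Theorem numbers and comments on Lin's proofs refer to the arXiv version of September 11, 2020.}
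His upper bound has two steps.
The first finds the best distribution for the number $N$ of patrollers met by an attack when $E[N]$ is fixed, by rewriting the payoff in terms of tail probabilities and solving an infinite linear program taken from \cite{Lin2014}.
The second asserts that the defender cannot keep $E[N]$ above $\la t$.
Our proof uses neither step.
It compares the probability of escaping $n$ patrollers with one linear function of $n$, so that the rate constraint \eqref{eq:rate} can be applied directly, one schedule at a time.
This also closes a gap, because the second step fails for some feasible strategies, as an example in Section~\ref{sec:visible} shows.

Several ingredients of our proof come from \cite{Lin2020}.
The optimal strategy and the count of the patrollers that it places in an attack period are his, and he averages over consecutive attack periods in his analysis of a finite-horizon game.
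He also remarks that concavity of the detection probability gives another proof of his first step.
Bernoulli's inequality is an expression of the same concavity; the difference is that we apply it to realized counts and never pass through $E[N]$.
The distinction between constraints on sample paths and constraints on expectations is familiar from Markov decision processes \citep{Ross1989}.
We know of no proof of Lin's theorems other than his own.

Other patrol games differ in their strategy sets or payoffs.
\cite{Alpern2011} study patrols on a graph, and \cite{Garrec2019} works in continuous time and space.
Attackers who observe the patrol appear in \cite{Agmon2008} and \cite{Alpern2019}.
\cite{Brazdil2018} bound the attainable protection in a discrete-time model by way of the expected number of visits during an attack.
\cite{Mellor2026} minimize the expected time to detection at dispersed locations.

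Section~\ref{sec:location} contains the main proof, for a single location.
Section~\ref{sec:perimeter} transfers the result to the perimeter, and Section~\ref{sec:concluding} comments on other forms of the rate constraint.

\section{The Game at One Location}
\label{sec:location}
In the one-location game $\Gamma(\la,t,p)$, a schedule lists the times at which patrollers arrive at the attacker's location, and $A(T)$ in \eqref{eq:rate} counts these arrivals.
Section~\ref{sec:visible} solves the game when the attacker sees the arrivals, and Section~\ref{sec:invisible} when he does not.

\subsection{Visible Patrollers}
\label{sec:visible}
As in Lin's model, the attacker may strike just as a patroller leaves, so an attack started at time $\tau$ is exposed to the arrivals in $(\tau,\tau+t]$.
He cannot see the future: whether $\tau<s$ is determined by the arrivals before time $s$ and by his own randomization, which is independent of the schedule.

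Put $q=1-p$, so that an attack exposed to $n$ patrollers escapes detection with probability $q^n$, where $0^0=1$.
Write
\[
\la t = m+r, \qquad m=\lceil \la t\rceil-1, \qquad 0<r\le 1 .
\]
Allowing $r=1$ in place of $r=0$ lets us treat integer and noninteger $\la t$ together.
We need the following form of Bernoulli's inequality.

\begin{lemma}
\label{le:bernoulli}
For every integer $n\ge 0$, we have $q^n \ge q^m\bigl(1-p(n-m)\bigr)$.
\end{lemma}
\textit{Proof.}
Let $g(n)=q^n+npq^m$.
The difference $g(n+1)-g(n)=p(q^m-q^n)$ is nonpositive for $n<m$ and nonnegative for $n\ge m$.
Hence $g(n)\ge g(m)$, which is the claim.
\hfill $\Box$

\begin{theorem}
\label{th:main}
\citep{Lin2020}
In the game $\Gamma(\la,t,p)$, call each nonnegative integer multiple of $t/(m+1)$ a \textit{slot}.
It is optimal for the defender to fill each of the slots $0,t,2t,\ldots$ with a patroller independently with probability $r$, and to fill every other slot with certainty.
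The value of the game is
\begin{equation}
V(\la,t,p)=1-q^m(1-pr).
\label{eq:value}
\end{equation}
It is nondecreasing in each of $\la$, $t$, and $p$, and strictly increasing until it reaches~1.
\end{theorem}
\textit{Proof.}
Consider the stated strategy, and let $X_j$ be the indicator that slot $jt$ is filled.
The interval $[jt,(j+1)t)$ holds $m+X_j$ patrollers, so \eqref{eq:rate} holds almost surely by the strong law of large numbers.
Any attack period $(\tau,\tau+t]$ contains $m$ certain slots and one slot of the form $Jt$.
The event $\{J=j\}=\{(j-1)t\le\tau<jt\}$ is decided before time $jt$, so it is independent of $X_j$.
Therefore $P\{X_J=1\}=\sum_j P\{J=j\}\,r=r$, and every attack escapes with probability exactly $q^m(1-pr)$.

Now consider any strategy of the defender.
For $j\ge1$, let $N_j$ count the arrivals in $(jt,(j+1)t]$, so that an attack started at the fixed time $jt$ escapes with probability $E[q^{N_j}]$.
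On every feasible schedule, \eqref{eq:rate} gives $\limsup_K K^{-1}\sum_{j=1}^K N_j\le m+r$, so averaging Lemma~\ref{le:bernoulli} over $n=N_1,\ldots,N_K$ yields
\begin{equation}
\liminf_{K\to\infty}\frac1K\sum_{j=1}^K q^{N_j}\ \ge\ q^m(1-pr).
\label{eq:path}
\end{equation}
These averages are nonnegative, so by Fatou's lemma
\begin{equation}
\sup_{j\ge 1} E[q^{N_j}]\ \ge\ \liminf_{K\to\infty} E\Biggl[\frac1K\sum_{j=1}^K q^{N_j}\Biggr]\ \ge\ q^m(1-pr).
\label{eq:fatou}
\end{equation}
Thus no strategy guarantees more than \eqref{eq:value}.

For monotonicity, note that as $\la t$ runs from $m$ to $m+1$, the product $q^m(1-pr)$ falls linearly from $q^m$ to $q^{m+1}$.
As $p$ grows, its first factor does not increase and its second decreases.
In both cases the product decreases strictly while it is positive.
\hfill $\Box$

\bigskip

The strategy and the value are those stated by Lin.
If $\la t$ is an integer, then $r=1$, the patrollers arrive $1/\la$ apart, and $V=1-q^{\la t}$.
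Otherwise $m=\lfloor\la t\rfloor$, the slots are $t/\lceil\la t\rceil$ apart, and \eqref{eq:value} expands to his formula $1-rq^{m+1}-(1-r)q^m$.

The upper bound takes expectations only of quantities between 0 and 1.
To see why this matters, draw an integer $L\ge1$ with $P\{L=\ell\}=2^{-\ell}$, and place patrollers at the nonnegative multiples of $1/\la$ and at the multiples of $2^{-L}$ in $[0,L]$.
Each realization adds finitely many patrollers to a periodic schedule, so it satisfies \eqref{eq:rate}.
Whenever $L\ge z$, however, an attack within the operating window $[y,z]$ meets $N\ge t2^L-1$ patrollers.
Hence
\[
E[N]\ \ge\ \sum_{\ell\ge z}2^{-\ell}\,(t2^\ell-1)=\infty
\]
for every operating window and every way of timing the attack.
No bound in terms of $E[N]$ alone can rule out this strategy, whereas \eqref{eq:path} and \eqref{eq:fatou} cover it with no extra work.

\subsection{Invisible Patrollers}
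\label{sec:invisible}
If the patrollers cannot be seen, the attacker must choose $\tau$ independently of the schedule.
The preceding proof already covers this game.

\begin{theorem}
\label{th:invisible}
\citep{Lin2020}
With invisible patrollers, the game $\Gamma(\la,t,p)$ has value \eqref{eq:value}, and the strategy of Theorem~\ref{th:main} is optimal.
\end{theorem}
\textit{Proof.}
That strategy achieves \eqref{eq:value} against every attack, and the attacks in \eqref{eq:fatou} start at fixed times, so they require no observation.
\hfill $\Box$

\section{The Game on a Perimeter}
\label{sec:perimeter}
In $G(\la,t,p)$, each patroller passes each location once; at the base, we count the departure as the passage.
Lin also forbids the attacker to show up before the first circuit can be completed.
Because the time of that completion may be random, we enforce the rule in the way least favorable to the attacker, by scoring a premature appearance as a detection.

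\begin{theorem}
\label{th:perimeter}
\citep{Lin2020}
The game $G(\la,t,p)$ has value \eqref{eq:value}, whether the patrollers are visible at the attacker's location or invisible.
It is optimal to draw the departure times as in Theorem~\ref{th:main} and to give all patrollers a common direction and a common constant speed.
\end{theorem}
\textit{Proof.}
Under this strategy, the passages at any location are the departures delayed by a constant shorter than one circuit.
An attacker who is not premature therefore faces the strategy of Theorem~\ref{th:main} on a shifted clock, and is detected with probability \eqref{eq:value}.

Against any strategy, fix a location and let $N_j$ count the passages there in $(jt,(j+1)t]$.
No patroller passes before departing, so $\sum_{j=1}^K N_j\le A((K+1)t)$, and \eqref{eq:path} follows as before.
On each schedule only finitely many of the times $jt$ are premature, and replacing the corresponding terms $q^{N_j}$ by 0 leaves the left side of \eqref{eq:path} unchanged.
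Hence \eqref{eq:fatou} holds with the same replacement, and the defender cannot guarantee more than \eqref{eq:value}.
\hfill $\Box$

\section{Concluding Remarks}
\label{sec:concluding}
The two halves of the proof meet at the product $q^m(1-pr)$.
For the defender, it is the chance that $m$ certain slots and one random slot all fail to produce a detection.
For the attacker, it is the right side of Bernoulli's inequality evaluated at the average count $\la t$.

The upper bound uses only $\limsup_T A(T)/T\le\la$ almost surely, so the three theorems remain true when $\la$ is a cap on the rate.
They also remain true under the alternative constraint $\limsup_T E[A(T)]/T\le\la$.
The strategy of Theorem~\ref{th:main} satisfies this constraint, and \eqref{eq:fatou} then follows by taking expectations in Lemma~\ref{le:bernoulli} before averaging.
On the perimeter, the probability that time $jt$ is premature tends to 0, so it does not affect the limit.

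\end{document}
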